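# Universality of the unit-propagation scaling law: smooth myopic rules, GUC and the heaviest-literal rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deroulers and Monasson predicted that backtrack-free algorithms built on unit propagation solve random 3-SAT near their thresholds with probability $\exp(-N^{1/6}\Phi)$, where $\Phi$ is the same function for all of them up to changes of scale. We prove a universal law of this kind for three families: myopic rules whose choice probabilities are smooth in the clause densities, the generalized unit clause rule (GUC), and the heaviest-literal rule (HL). For every clause length $K\ge3$ and every ratio within $O(N^{-1/3})$ of the threshold, we determine the logarithm of the success probability up to a factor $1+o(1)$. Each contact of the resolution trajectory with the critical line contributes an explicit Airy integral. For $K=3$ the exponent is $1/6$ in all three families, and the first two obey the predicted formula exactly. For HL we obtain a finite sum of rescaled copies of $\Phi$, with the heights of the trajectory at the contacts as scaling variables.

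***Introduction.*** Near a phase transition, very different systems can share their exponents and scaling functions. Deroulers and Monasson [1,2] proposed that search algorithms do so too. Let $P(\alpha,N)$ be the probability that an algorithm A, which satisfies unit clauses first and never backtracks, solves a random 3-SAT formula with $N$ variables and $\alpha N$ clauses. They predicted that, around a threshold $\alpha_{\rm A}$,

$$-\ln P\big((1+\epsilon N^{-1/3})\,\alpha_{\rm A},N\big)=(1+o(1))\,N^{1/6}\,r^\Phi_{\rm A}\,\Phi(r^\epsilon_{\rm A}\,\epsilon),\tag{1}$$

with $\Phi$ independent of A. Their derivation rests on a scaling Ansatz and is supported by simulations. The rigorous analyses of these algorithms [3–8], and of their XORSAT analogue [9], keep $\alpha$ at a fixed distance from the threshold. Rigorous results on the critical window of 2-SAT [10] concern satisfiability itself. We know of no proof of the universality asserted in (1).

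We prove (1) for every smooth myopic rule and for GUC (Theorem 2). It follows from a formula that holds for all $K\ge3$ and all orders of tangency, and that also covers HL (Theorem 1). HL makes the literal degrees non-Poissonian. We show that for 3-SAT its tangencies are nevertheless quadratic, and we find its amplitudes, which contain a variance factor strictly smaller than one. For HL we do not prove that the tangency is unique, or that its height is asymptotically linear in $\epsilon$. Our formula needs neither property.

The Airy eigenvalue problem below comes from [1], and the plan of confining the run to a narrow tube from [2]. The tracking by martingales follows Wormald [11], and the description of the formulas left by HL follows Kaporis, Kirousis and Lalas [7]. Airy eigenvalues for random walks in slowly varying environments also appear in [12].

***Definitions of the formulas and algorithms.*** Fix $K\ge3$. An *input* is a vector $\alpha=(\alpha_2,\dots,\alpha_K)\ge0$. The formula has $\lfloor\alpha_jN\rfloor$ independent clauses of length $j$, each with distinct uniform variables and uniform signs. Random $K$-SAT is the case where only $\alpha_K$, then written $\alpha$, is nonzero. Probabilities are over both the formula and the algorithm.

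Each step sets one variable, deletes the satisfied clauses and shortens the others. An empty clause is a failure. If there is a unit clause, the step is *forced* and satisfies the oldest one. Otherwise the step is *free*. After $T$ steps, let $C_j$ be the number of $j$-clauses, and put

$$t=T/N,\quad n=1-t,\quad c_j=C_j/N,\quad \gamma_j=c_j/n,\quad \rho=\gamma_2,\quad Y=C_1 .$$

Write $\gamma=(\gamma_2,\dots,\gamma_K)$. We consider three kinds of free step.

* **Smooth myopic rules**, in the spirit of [6]. Draw $i\in\{0,2,\dots,K\}$ with probability $\pi_i(\gamma)$. Pick a uniform unassigned literal $l$ if $i=0$, and a uniform literal $l$ of a uniform $i$-clause otherwise. Let $\mathbf d$ list, for each length, the numbers of other clauses containing $l$ and containing $\bar l$. Set $l$ true with probability $\chi_i(\mathbf d,\gamma)$, and false otherwise. We require $\pi_i,\chi_i$ to be $C^1$ in $\gamma$ with uniformly bounded gradients, and $\pi_j=0$ when $\gamma_j=0$. The random rule R and majority votes are examples.
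* **GUC.** Satisfy a uniform literal of a uniform shortest clause.
* **HL**, considered on $K$-SAT inputs only. Satisfy a literal chosen uniformly among those of largest degree, that is, with the most occurrences.

When no clause is left, variables are set arbitrarily. For the first two families, the remaining clauses are independent and uniform given the history of their numbers [3,5].

***Resolution trajectories.*** We use the same letters for the limiting densities, and write $\mathbf x(t)$ for the whole state. For the first two families, a forced step changes $C_j$ on average by

$$F_j=\tfrac{j+1}{2}\gamma_{j+1}-j\gamma_j\qquad(2\le j\le K,\ \gamma_{K+1}=0).$$

For a myopic rule, let $F^0_j$ be the mean change of $C_j$ at a free step, and $\beta$ the mean number of unit clauses created. Both are computed with independent Poisson$(j\gamma_j/2)$ entries in $\mathbf d$, and are $C^1$ in $\gamma$. Since $\beta$ is at least the mean of the minimum of two independent Poisson$(\rho)$ variables, $\beta>0$ when $\rho>0$. The trajectory solves

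$$\dot{\mathbf x}=F+f\,(F^0-F),\qquad f=\frac{(1-\rho)_+}{(1-\rho)_++\beta}.\tag{2}$$

For GUC and HL we put $\beta=\rho$. The GUC trajectory is defined through $w_j=c_2+\dots+c_j$ by

$$w_j=\Gamma\Big[w_j(0)+\int_0^{\,\cdot}\Big(\tfrac{j+1}2\gamma_{j+1}-\tfrac12\sum_{i=2}^j i\gamma_i-1\Big)dt\Big],\tag{3}$$

where $\Gamma[g](t)=g(t)-\min(0,\min_{[0,t]}g)$ is Skorokhod's reflection map.

For HL the state also contains the densities $h_j$, $j\ge1$, of literals of degree at least $j$. Put $h_0=2n$ and $a_j=h_j-h_{j+1}$. Initially $(a_j/2)$ is the Poisson$(K\alpha/2)$ law. Let $J$ be the largest degree, $f=(1-\rho)_+$, and

$$s=\sum ja_j,\quad m=\frac s{2n},\quad m_1=\frac{\sum j(j-1)a_j}{s},\quad m_2=\frac{\sum j(j-1)(j-2)a_j}{s\,m_1},$$

$$\theta=fJ+(1-f)m_1,\qquad \zeta=s^{-2}\sum j(j-1)c_j ,$$

with $m_2=0$ if $m_1=0$. As long as $s>0$, the trajectory solves

$$\dot c_j=\frac{(j+1)m\,c_{j+1}-j(\theta+m)c_j}{s},\qquad
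\dot h_j=-f\,1_{h_j>0}-\frac{1-f}{s}\sum_{i\ge j}ia_i-\frac{h_j}{2n}-\theta\zeta ja_j .\tag{4}$$

The four terms of $\dot h_j$ account for the heaviest literal, a forced literal, the complement of either, and the occurrences lost in satisfied clauses. System (4) has the form (2), with $F$ and $F^0$ its right-hand sides for $f=0$ and $f=1$.

An input $\alpha_c$ is *critical* if $\max_t\rho_{\alpha_c}(t)=1$. The times $t_i$ at which the maximum is attained are the *contacts*. A contact has *order* $k_i$ if $1-\rho_{\alpha_c}(t_i+r)\sim b_ir^{k_i}$ as $r\to0$, with $b_i>0$. To each contact we attach

$$n_i=1-t_i,\qquad \kappa_i=\frac1{2n_i},\qquad \sigma_i^2=\begin{cases}m_1(t_i)/m(t_i)&\text{for HL,}\\ 1&\text{otherwise,}\end{cases}\qquad \omega_i=\sigma_i^{-4/3}\kappa_i^{-1/3}.$$

The *threshold* for $K$-SAT is $\alpha_{\rm A}=\inf\{\alpha:\max_t\rho_\alpha(t)\ge1\}$.

Finally, let $z(v)$ be the inverse of $z\mapsto-2^{1/3}\mathrm{Ai}'(z)/\mathrm{Ai}(z)$, taken to the right of the largest zero of $\mathrm{Ai}$. Set

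$$\mu(v)=\tfrac12v^2-2^{-1/3}z(v),\qquad \Phi_k(\xi)=\int_0^\infty\mu(r^k-\xi)\,dr .$$

The substitution $v=r^2-\xi$ shows that $\Phi_2$ is the function $\Phi$ of [1].

**Theorem 1.** *Consider a smooth myopic rule or GUC on any inputs, or HL on $K$-SAT inputs. A critical input $\alpha_c$ has finitely many contacts, each of finite order. If $t=0$ is a contact, assume that its order is at least 2. Then, for any sequence $\alpha=\alpha_c+O(N^{-1/3})$, the numbers $\xi_i=N^{1/3}(\rho_\alpha(t_i)-1)$ are bounded, and*

$$-\ln P(\alpha,N)=(1+o(1))\sum_i e_i\,\frac{(\sigma_i\kappa_i)^{2/3}}{(\omega_ib_i)^{1/k_i}}\;N^{\lambda_i}\,\Phi_{k_i}(\omega_i\xi_i),\qquad\lambda_i=\frac{k_i-1}{3k_i},\tag{5}$$

*where $e_i=2$ if $t_i>0$ and $e_i=1$ if $t_i=0$. For $K$-SAT, the threshold $\alpha_{\rm A}$ is finite and critical, and $t=0$ is not a contact.*

***Analysis of the trajectories.*** Throughout, $c$ and $C$ are positive constants and $\|\cdot\|$ is the $\ell^1$ norm. System (4) is discontinuous and switches infinitely often near $t=0$, so we first prove that it is stable.

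Fix a large constant $C_0$ and put $\bar J(t)=C_0\ln(e/t)$. Call a path on $[t_0,t_*]$, with $t_0>0$, *admissible* if the $a_j$ and $c_j$ are nonnegative, each $h_j$ is non-increasing, $J\le\bar J(t)$, and $c_j,s,1/s,1/n\le C$. Call it an *$\eta$-solution* if it satisfies the integrated form of (4) with errors whose suprema, summed over the coordinates, are at most $\eta$.

**Lemma 1.** *Let $\mathbf x$ be an admissible solution of (4) with $h_j\le Ce^{-j}$, and $\mathbf x'$ an admissible $\eta$-solution. Then $\Delta=\|\mathbf x-\mathbf x'\|$ satisfies $\Delta(t)\le C(\eta+\Delta(t_0))$, with $C$ independent of $t_0$.*

*Proof.* Write (4) as $\dot{\mathbf x}=\Xi+f\sum_jI_j(\Theta-\mathbf e_j)$. Here $I_j=1_{h_j>0}$, $\Theta$ is the coefficient of $\theta$ in (4), and $\mathbf e_j$ is the unit vector of $h_j$. At time $t$, the maps $\Xi,f,\Theta$ are $C\bar J^p$-Lipschitz for a fixed $p$. Also $\|\Theta(\mathbf x)\|\le C$, and the $h_j$-coordinate of $\Theta(\mathbf x)$ is $O(je^{-j})$. Put

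$$E(t)=\eta+\Delta(t_0)+\int_{t_0}^t\bar J^{p+1}\Delta,\qquad d_j(t)=\int_{t_0}^tf\,|I_j-I_j'| .$$

Subtracting the two equations gives, on $[t_0,t]$,

$$\mathbf x-\mathbf x'=\sum_i\int_{t_0}^{\,\cdot} f\,(I_i-I_i')\,(\Theta(\mathbf x)-\mathbf e_i)+\text{remainder},\tag{6}$$

where the coordinatewise suprema of the remainder sum to at most $CE(t)$.

Let $\tau_j$ be the first time at which $h_j$ or $h_j'$ vanishes. We have $d_j(t)=0$ for $t\le\tau_j$. For $t>\tau_j$, only the path that has not vanished contributes to $d_j$. All terms of $\dot h_j$ are nonpositive. Hence $d_j(t)\le|h_j-h_j'|(\tau_j)$, up to twice the error in this coordinate and the term $\int|f-f'|I_j'$.

Before $\tau_j$ we have $I_i=I_i'=1$ for all $i\le j$. Evaluating (6) at $\tau_j$ therefore gives

$$d_j(t)\le E_j+Cje^{-j}\sum_{i>j}d_i(t),\qquad\text{with }\sum_jE_j\le CE(t).$$

Downward induction yields $\sum_jd_j\le CE\prod_j(1+Cje^{-j})\le CE$. Then (6) gives $\Delta\le CE$. Gronwall's inequality concludes, because $\int_0^1\bar J^{p+1}<\infty$. ∎

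**Lemma 2.** *Each family has a unique nonnegative trajectory for each input. Given an input $\alpha_c$ and a small $\eta_*>0$, there is a time $t_*<1$ at which its trajectory has $\sum\gamma_j\le\eta_*$ (and $0<m\le\eta_*$ for HL), such that, for inputs near $\alpha_c$:*

1. *on $[0,t_*]$, the trajectory is Lipschitz in the input and $\rho$ is uniformly Lipschitz in $t$;*
2. *if $\rho\le1$ on $[0,t_*]$, then $\rho<1$ from $t_*$ on.*

*For HL, moreover, $m_2\le m_1<m$ for $t>0$, and $s=\sum jc_j$ as long as $\rho$ has not exceeded 1.*

*Proof. Myopic rules and GUC.* The right-hand side of (2) is locally Lipschitz, and $\Gamma$ is Lipschitz for the uniform norm. This gives existence, uniqueness and item 1.

For a myopic rule $\pi_j\le C\gamma_j$. So $\gamma_j$ stays nonnegative, and

$$n\dot\gamma_j\le-(j-1)\gamma_j+C\gamma_{j+1}.\tag{7}$$

For GUC, let $j\ge3$. Where $c_j<0$ we have $w_{j-1}>0$, hence $\dot c_j\ge F_j$. Downward induction on $j$ then shows that $c_j\ge0$. Where $c_j>0$ we have $w_j>0$, hence $\dot c_j\le F_j$, which gives (7). Where $\gamma_2>0$ we have $n\dot\gamma_2=\frac32\gamma_3-1$.

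In the time variable $-\ln n$, these relations show for both families that $\gamma\to0$ as $t\to1$, uniformly over bounded inputs. This gives $t_*$ and item 2.

*HL.* First condition the initial degrees to be at most $D$, and adjust $c_K(0)$ so that $s=Kc_K$. The system can then be solved phase by phase, $J$ being constant in each phase. For $0\le j\le J$,

$$\dot a_j=-f1_{j=J}-\Big(\frac{(1-f)j}{s}+\frac1{2n}\Big)a_j+\theta\zeta\big[(j+1)a_{j+1}-ja_j\big],\tag{8}$$

so these $a_j$ stay positive within the phase.

Since $\dot c_2\le m$, we have $f\ge\frac12$ for $t\le c$. There $h_j(t)\le(h_j(0)-t/2)_+$. Hence $J\le\bar J(t)$, uniformly in $D$. By Lemma 1 with $t_0\downarrow0$, the solutions converge as $D\to\infty$, as long as $s$ stays away from zero, and the functions $fI_j$ converge in $L^1$. The limit of $fI_j$ equals $f$ where $h_j>0$. It vanishes almost everywhere on $\{h_j=0\}$, because there the nonpositive terms of $\dot h_j$ add up to zero. So the limit solves (4). Lemma 1 also gives uniqueness and Lipschitz dependence on $\alpha$. Since $\theta c_2\le Ct\bar J(t)$, $\dot\rho$ is bounded.

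From (4), with $s'=\sum jc_j$,

$$\frac{d}{dt}(s-s')=-\frac{\theta+m}{s}(s-s')+(\rho-1)_+ .$$

Thus $s\ge s'$, with equality until $\rho$ exceeds 1. In particular $\sum\gamma_j\le m$.

By (8), $2n\ge a_0\ge a_0(0)\sqrt n$, so $n\ge e^{-K\alpha}$. The trajectory must therefore end with $s\to0$ and $m\to0$, which gives $t_*$. While $s=s'$ we have $\sum\dot c_j=-\rho-\theta\le-1$. So $\sum\gamma_j$ decreases once it is below 1, which gives item 2.

It remains to compare the moments. We claim that the ratios $\nu_j=(j+1)a_{j+1}/a_j$, $0\le j\le J$, are non-increasing in $j$. This property is ultra-log-concavity, which is known to be preserved by thinning [13]. It holds for the truncated initial data. By (8), for $j\le J-2$,

$$\frac d{dt}\ln\frac{\nu_j}{\nu_{j+1}}\ \ge\ \theta\zeta\,\big[(\nu_{j+1}-\nu_{j+2})-(\nu_j-\nu_{j+1})\big].$$

Since $\nu_J=0$, downward induction on $j$ shows that $\nu_j\ge\nu_{j+1}$ persists. The property survives changes of phase and the limit $D\to\infty$.

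Now $m$, $m_1$ and $m_2$ are the averages of $\nu_j$ with weights $a_j$, $ja_j$ and $j(j-1)a_j$. Chebyshev's covariance inequality gives $m_2\le m_1\le m$. The last inequality is strict, since $\nu_0>\nu_J=0$. ∎

**Lemma 3.** *A critical input has finitely many contacts. Each has a finite order, which is even if $t_i>0$. For small $r$ and small $|\alpha-\alpha_c|$,*

$$1-\rho_\alpha(t_i+r)=1-\rho_\alpha(t_i)+b_ir^{k_i}+O\big(|r|^{k_i+1}+|\alpha-\alpha_c|\,|r|\big).\tag{9}$$

*Proof.* Near a contact, all three systems read $\dot{\mathbf x}=F(\mathbf x)+O(|1-\rho|)$, with $F$ analytic in finitely many variables. Let $\hat\rho_\alpha$ be the value of $\rho$ along the flow of $F$ started from $\mathbf x_\alpha(t_i)$. For myopic rules and GUC this flow is explicit. With $q=r/n_i$,

$$1-\hat\rho_\alpha(t_i+r)=(1-q)\sum_{j\ge0}\Big[1-2^{-j}\tbinom{j+2}{2}\gamma_{j+2}(t_i)\Big]q^j .\tag{10}$$

The bracket equals 1 for $j\ge K-1$, so $\hat\rho_{\alpha_c}\not\equiv1$.

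For HL, suppose that $\hat\rho_{\alpha_c}\equiv1$ near $t_i$. By analyticity this holds along the whole forward flow. That flow then solves (4), so it is the trajectory. This is impossible, because $\rho\le m\to0$ at the end of the trajectory.

In all cases, then, $1-\hat\rho_{\alpha_c}(t_i+r)=b_ir^{k_i}+O(|r|^{k_i+1})$ with $b_i\ne0$. Put $\eta=|\alpha-\alpha_c|$. By Lemma 2, $\hat\rho_\alpha-\hat\rho_{\alpha_c}$ and its derivative are $O(\eta)$. Let $U$ be the maximum of $|1-\rho_\alpha|$ between $t_i$ and $t_i+r$. Gronwall's inequality gives $\rho_\alpha-\hat\rho_\alpha=O(|r|U)$. Hence $U\le C(\eta+|r|^{k_i}+|r|U)$, so $U=O(\eta+|r|^{k_i})$, and (9) follows.

Since $\rho_{\alpha_c}\le1$, we have $b_i>0$, and $k_i$ is even if $t_i>0$. The contacts are isolated and lie in $[0,t_*]$, so there are finitely many. ∎

***Analysis of the runs.*** From now on $\alpha$ is as in Theorem 1. Let

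$$k=\max k_i,\quad \lambda=\max\lambda_i,\quad \delta=\frac1{15k},\quad W=N^{2/3-2\delta},\quad T_*=\lfloor Nt_*\rfloor .$$

Put $T_0=\lceil8W\rceil$ for HL, and $T_0=0$ otherwise. The constant $\eta_*$ will depend on $K$ only.

For HL we fill the $K$ slots of each clause with independent uniform literals, and count lengths and degrees by slots. Call the formula *simple* if no clause repeats a variable. This event has probability bounded below, and conditioning on it restores our model.

View each literal as an anonymous bin holding one ball per occurrence. Given the bin sizes, the bijection between balls and slots is uniform. Independently, so is the perfect matching of complementary bins. A step exposes only the partner of the selected bin and the ball–slot pairs that it deletes. Both uniformity properties therefore persist.

For the upper bound on $P$ we ignore simplicity, which costs a constant factor. For the lower bound we declare three additional kinds of failure:

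* some initial degree exceeds $\ln N$;
* a step exposes two slots of one clause that hold balls of the same bin, or balls of the two bins being assigned;
* a step shows that two bins are complementary after they have been seen in a common clause.

The first has probability $o(1)$. In its absence, each bin has been seen with at most $K\ln N$ others. The other two kinds then have probability at most $N^{-1+o(1)}$ per step, as long as $s$ and $n$ are bounded below. The estimates that follow hold with or without these additional failures.

Let $\mathbf X_T$ be the unscaled state, and $\mathcal A_T$ the event of no failure up to step $T$. Let $\mathcal G_T$ be the event that $\mathcal A_T$ holds and that the run has stayed in the following *tube* for all $T'\in[T_0,T]$:

$$\|\mathbf X_{T'}/N-\mathbf x_\alpha(T'/N)\|\le N^{-1/3-\delta},\qquad Y_{T'}\le N^{2/3-\delta},\qquad J\le\bar J(T'/N)\ \text{ for HL}.$$

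Let $\mathcal B$ be the event that $\mathcal A_T$ holds without $\mathcal G_T$ for some $T\in[T_0,T_*]$.

Write $\mathbb E_T$ for the expectation given the history, $p_T$ for the conditional probability that the next step fails, and $\phi_T=1_{Y_T=0}$. All increments are set to zero at a failing step. Put $\varepsilon_T=N^{-1+o(1)}(1+Y_T)$. On $\mathcal G_T$, with coefficients evaluated at the actual state,

$$\begin{aligned}
&\mathbb E_T\Delta Y=\rho-1+\phi_T(1+\beta-\rho)+O(\varepsilon_T),\qquad \mathbb E_T|\Delta Y|^3\le C,\\
&p_T=(1+o(1))\frac{Y_T}{2nN}+O(N^{-1+o(1)}),\\
&\mathbb E_T(\Delta Y)^2=\sigma_i^2+o(1)\quad\text{if }Y_T>0\text{ and }t=t_i+o(1).
\end{aligned}\tag{11}$$

For myopic rules and HL, also $\mathbb E_T\Delta\mathbf X=F+\phi_T(F^0-F)+O(\varepsilon_T)$.

For the first two families these are binomial computations. Each other $j$-clause contains $l$, and likewise $\bar l$, with probability $j/(2nN)$.

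For HL, a forced literal $l$ is size-biased, $\bar l$ is uniform among the other bins, and their balls occupy uniform slots. Degrees are $O(\ln N)$, so coincidences within a step, unit slots and failures affect the means by $O(\varepsilon_T)$. In the tube, the degree of $\bar l$ has bounded moments. Its first two factorial moments are asymptotically $m$ and $mm_1$. Each of its balls hits another unit clause with probability about $(Y-1)/(sN)$, which gives $p_T$. At a contact, each hits a 2-clause with probability about $2c_2/s=1/m$. So the number of new unit clauses has limiting mean 1 and variance $m_1/m$.

**Lemma 4.** *We have $\mathbb P(\mathcal B)\le\exp(-N^{\lambda+\delta-o(1)})$ and $\mathbb P(\mathcal G_{T_0},\,Y_{T_0}\le N^{1/3})\to1$.*

*Proof.* Note that $W^2/N=N^{\lambda+\delta}$. We write $W'$ for any quantity $WN^{o(1)}$.

*The first $T_0$ steps of HL.* Outside an event of the required probability, the formula has three properties.

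(a) For $j\le\bar J(T_0/N)+1$, the number of literals of degree at least $j$ is within $W$ of $Nh_j(0)$. This is the bounded differences inequality.

(b) Any $2T_0$ literals have total degree at most $T_0\ln N$. This follows from the Chernoff bound and a union bound.

(c) For $T_0\le T\le cN$, no set of $T$ variables contains all the variables of $3T/4$ clauses. The union bound for a given $T$ is $[C(T/N)^{1/2}]^T$.

Each forced step completes the assignment of a different clause. By (c), at least $T/4\ge W+T/8$ of the first $T$ steps are free. Each free step removes a literal of largest degree. With (a), this gives $J\le\bar J(T/N)$ for all $T\ge T_0$. By (a) and (b), $Y_{T_0}$ and $\|\mathbf X_{T_0}-N\mathbf x_\alpha(T_0/N)\|$ are at most $W'$.

With probability $1-o(1)$, all initial degrees are at most $\ln N$. The first $T_0$ steps then shorten at most $W'$ clauses, and create on average at most $W'^2/N=o(N^{1/3})$ unit clauses. While $Y\le N^{1/3}$, they fail with total probability at most $W'N^{-2/3}=o(1)$. This proves the second assertion, which is trivial for the other families.

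*The remaining steps.* Stop the run when it fails or leaves the tube. The increments have bounded exponential moments, or are $O(\ln N)$ for HL. By Bernstein's inequality for martingales, the martingale parts of $Y$ and of all coordinates of $\mathbf X$ stay within $W$, outside an event of the required probability. We show that the run then cannot leave the tube.

By (9),

$$\sum_{T\le T_*}\big(\rho_\alpha(T/N)-1+N^{-1/3}\big)_+=O(N^{2/3-1/(3k)})=o(W).\tag{12}$$

Sum the increments of $Y$ from its last zero, or from $T_0$. By (11) and (12), $Y\le W'$ up to and including the stopping time. Hence $\sum\varepsilon_T\le W'$. By (11) again, all partial sums of $(1+\beta-\rho)\phi_T-(1-\rho)$ are $O(W')$.

For myopic rules and HL, multiply these terms by $(F^0-F)/(1+\beta-\rho)$ and sum by parts. The denominator is bounded below. The multiplier has size and total variation at most $N^{o(1)}$, because each clause changes at most $K$ times and $h_j,J$ are monotone. Together with (12), this shows that all partial sums of $(\phi_T-f)(F^0-F)$ are $O(W')$. So $\mathbf X/N$ satisfies the integrated form of (2) with error $W'/N$. Gronwall's inequality, or Lemma 1 for HL, gives $\|\mathbf X_T-N\mathbf x_\alpha(T/N)\|\le W'$.

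For GUC, a step first lowers $C_1+\dots+C_j$ by one, unless this sum is zero. The other clauses then change the sum by $\frac{j+1}2\gamma_{j+1}-\frac12\sum_{i=2}^ji\gamma_i+O(\varepsilon_T)$ on average. Since $Y\le W'$, equation (3) holds with error $W'/N$. Gronwall's inequality gives the same bound.

As $W'=o(N^{2/3-\delta})$, the run does not leave the tube. ∎

***Successful regime.*** Fix a large constant $M$. The $i$-th *window* consists of the steps with $|t-t_i|\le MN^{-1/(3k_i)}$. The rest of $[T_0,T_*]$ is a finite union of *stretches*, each of length $\Theta(N)$. Put $u_T=1-\rho_\alpha(T/N)$. By (9), on the stretches,

$$u_T\ge cM^2N^{-1/3},\qquad\sum_T\frac1{Nu_T}\le\frac{CN^\lambda}{M},\tag{13}$$

with $c,C$ independent of $M$.

**Lemma 5.** *Take a large constant $B$, and then $M$ large. For every stretch $[T',T'']$ and every constant $r_0$,*

$$\mathbb P\big(\mathcal G_{T''},\,Y_{T''}\le\sqrt{Nu_{T''}/B}\,\big)\ \ge\ e^{-CBN^\lambda/M-N^{o(1)}}\;\mathbb P\big(\mathcal G_{T'},\,Y_{T'}\le r_0N^{1/3}\big)-\mathbb P(\mathcal B),$$

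*where $C$ does not depend on $B$, $M$ or $r_0$.*

*Proof.* Let $\bar R_T=\sqrt{Nu_T/B}$. Since $|u_{T+1}-u_T|\le C/N$, (13) shows that $|\bar R_{T+1}-\bar R_T|\le u_T/8$ and that $u_T\bar R_T$ is large. Define

$$R_{T'}=\max(\bar R_{T'},\,2r_0N^{1/3}),\qquad R_{T+1}=\max(\bar R_{T+1},\,R_T-u_T/8).$$

Then $|R_{T+1}-R_T|\le u_T/8$. Moreover $R_T=\bar R_T$, except during $O(N^{2/3})$ initial steps in which $R_T=\Theta(N^{1/3})$.

Let $H_T=1-Y_T^2/R_T^2$. We work on $\mathcal G_T\cap\{H_T>0\}$ and drop the index $T$. By (11), $\mathbb E_TY_{T+1}^2\le Y^2-uY+C$. Also $|R_{T+1}^{-2}-R^{-2}|\le u/(3R^3)$. Using $Y<R$, and the convention that $Y$ is frozen at a failure, we get

$$\mathbb E_T[H_{T+1}1_{\mathcal A_{T+1}}]\ge(1-p)H+\frac{uY/3-C}{R^2}.\tag{14}$$

The quantity $uY/6-C$ is negative only if $Y\le R/2$, and then $H\ge3/4$. So it is always at least $-2CH$.

If $R=\bar R$, the remaining term $uY/(6R^2)=BY/(6N)$ dominates the part of $p$ proportional to $Y$. Then (14) is at least $\big(1-CB/(Nu)-N^{-1+o(1)}\big)H$. In the initial steps $p=O(N^{-2/3})$, and (14) is at least $(1-O(N^{-2/3}))H$.

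Now iterate these bounds for $\mathbb E[(H_T)_+1_{\mathcal G_T}]$. Exits from the tube cost at most $\mathbb P(\mathcal B)$ in total, and (13) bounds the product of the factors. ∎

**Lemma 6.** *If $\eta_*$ is small and then $B$ is large, a run in $\mathcal G_{T_*}$ with $Y_{T_*}\le\sqrt{N/B}$ goes on to succeed with conditional probability at least $\exp(-N^{o(1)})$. For HL, run with the additional failures, we may also require the formula to be simple.*

*Proof.* Suppose that the variable–clause incidence multigraph is a forest with at most one unit clause per tree. Any forced or free step preserves this property and does not fail. So it suffices to exclude cycles, and paths joining two unit clauses.

For independent uniform clauses, the expected numbers of such cycles and paths with $j$ variables are at most

$$(C'\eta_*)^j\qquad\text{and}\qquad CY^2N^{-1}(C'\eta_*)^{j-1},\tag{15}$$

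where $C'$ depends only on $K$. The total is below $1/2$ when $\eta_*$ is small and $B$ is large.

For HL, first expose the remaining matching. It must avoid the pairs of bins already seen together. These form a graph of maximum degree at most $D=\lceil K\ln N\rceil$. Match the bins one at a time. While $i>4D$ bins remain, the next pair is allowed with probability at least $1-D/(i-1)$. The last $4D$ bins have an allowed perfect matching by Dirac's theorem. So the matching is allowed with probability at least $\exp(-\ln^3N)$.

Let $S$ be the number of slots and $d_v$ the degree of variable $v$. The mean of $\sum_vd_v(d_v-1)$ is at most $(m_1+m+o(1))S$, and $m_1\le m$ by Lemma 2. By Azuma's inequality for random matchings, this sum exceeds $3\eta_*S$ with probability at most $\exp(-N^{1-o(1)})$.

Fix an allowed matching for which the sum is at most $3\eta_*S$. Any $2j$ prescribed ball–slot pairs occur with probability at most $(e/S)^{2j}$. There are at most $KS$ ordered pairs of slots in a common clause. This gives (15) again. A variable repeated in a remaining clause counts as a cycle, so simplicity follows too. ∎

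***Critical regime.*** We need a few properties of $\mu$. For $g=-\mathrm{Ai}'/\mathrm{Ai}$,

$$g'(z)=g(z)^2-z=\mathrm{Ai}(z)^{-2}\int_z^\infty\mathrm{Ai}^2>0 .$$

So $z(v)$ is well defined and smooth on $\mathbb R$, and $\mu(v)=2^{-1/3}g'(z(v))>0$. The asymptotics of $\mathrm{Ai}$ give $\mu(v)\sim1/(2v)$ as $v\to\infty$. Hence $\Phi_k$ is finite, positive and continuous for $k\ge2$.

The function $\psi_v(y)=e^{vy}\mathrm{Ai}(2^{1/3}y+z(v))$ satisfies

$$\mathcal L_v\psi_v=-\mu(v)\psi_v,\qquad \mathcal L_v=\tfrac12\partial_y^2-v\,\partial_y-y .$$

It is positive on a neighbourhood of $[0,\infty)$ and decays at infinity with all its derivatives. Its logarithmic derivative is strictly decreasing and vanishes at $y=0$.

Fix a window $[T',T'']$ and drop the index $i$ from $\sigma,\kappa,\omega,b,\xi$. Put

$$\Lambda_i(M)=e_iN^{\lambda_i}(\sigma\kappa)^{2/3}\int_0^M\mu\big(\omega(br^{k_i}-\xi)\big)\,dr .$$

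**Lemma 7.** *For all $\eta_0,r_0>0$ there is a constant $r_1$ such that, for large $N$,*

$$\mathbb P(\mathcal G_{T''})\le e^{-\Lambda_i(M)+\eta_0N^{\lambda_i}}\,\mathbb P(\mathcal G_{T'}),$$

$$\mathbb P(\mathcal G_{T''},\,Y_{T''}\le r_1N^{1/3})\ge e^{-\Lambda_i(M)-\eta_0N^{\lambda_i}}\,\mathbb P(\mathcal G_{T'},\,Y_{T'}\le r_0N^{1/3})-\mathbb P(\mathcal B).$$

*Proof.* Let $L=(\sigma^2N/\kappa)^{1/3}$ and $\vartheta=\sigma^2/L^2=(\sigma\kappa/N)^{2/3}$. Write $y=Y_T/L$ and

$$v_T=\omega\big(bN^{1/3}(T/N-t_i)^{k_i}-\xi\big).$$

The $v_T$ lie in a compact set, and $v_{T+1}-v_T=o(\vartheta)$. For small $\eta,\eta'>0$ we use the test functions

$$H^\pm(v,y)=\psi_v(y\pm\eta)\pm\eta',\qquad H_T^\pm=H^\pm(v_T,Y_T/L).$$

Direct substitution gives

$$(\mathcal L_v+\mu-2\eta)H^+=-\eta\,\psi_v(y+\eta)-\eta'(y-\mu+2\eta),$$

$$(\mathcal L_v+\mu+2\eta)H^-=\eta\,\psi_v(y-\eta)+\eta'(y-\mu-2\eta).$$

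Take $\eta'$ small in terms of $\eta$. Then the first expression is at most $-c(1+y)$ and the second is at least $c(1+y)$, for all $y\ge0$ and all relevant $v$. Indeed, the first term dominates for $y\le\mu+1$, and the second suffices beyond.

At a forced step in the tube, (9) and (11) give

$$L\sigma^{-2}\,\mathbb E_T\Delta Y=-v_T+o(1),\qquad p_T=\vartheta\,\big(y+o(1)(1+y)\big).$$

Taylor's formula and the moment estimates in (11) yield

$$\mathbb E_T[H^\pm_{T+1}1_{\mathcal A_{T+1}}]=H_T^\pm+\vartheta\,\big[\mathcal L_{v_T}H^\pm+o(1)(1+y)\big].$$

At a free step, the same expectation equals

$$H^\pm_T+\frac{\beta+o(1)}{L}\,\psi_{v_T}'(\pm\eta)+O(\vartheta).$$

Here $\beta\ge c$ and $\psi_v'(\eta)<0<\psi_v'(-\eta)$. So the middle term has a definite sign and dominates $\vartheta$. This is the source of universality: the free step enters only through that sign.

For both kinds of step we conclude that, on $\mathcal G_T$,

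$$\mathbb E_T[H^+_{T+1}1_{\mathcal A_{T+1}}]\le\big[1-\vartheta(\mu(v_T)-2\eta)\big]H_T^+,$$

$$\mathbb E_T[H^-_{T+1}1_{\mathcal A_{T+1}}]\ge\big[1-\vartheta(\mu(v_T)+2\eta)\big]H_T^- .$$

By Riemann sums, the two products of factors over the window are both $\exp[-\Lambda_i(M)+O(M\eta N^{\lambda_i})]$. Choose $\eta$ small in terms of $\eta_0/M$.

Since $\eta'\le H^+\le C$, iterating the first inequality gives the upper bound. For the lower bound, decrease $\eta'$ until $H^-\ge c$ for $Y\le r_0N^{1/3}$. Choose $r_1$ so that $H^-<0$ for $Y>r_1N^{1/3}$. Then iterate the second inequality for $\mathbb E[(H_T^-)_+1_{\mathcal G_T}]$, as in Lemma 5. ∎

***Scaling function.*** We can now prove Theorem 1. Lemmas 2 and 3 give the statements about the contacts and the boundedness of the $\xi_i$. Let $\Lambda=\sum_i\Lambda_i(\infty)$. A change of variable shows that $\Lambda$ is the sum in (5). It is $\Theta(N^\lambda)$, and

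$$0\le\Lambda-\sum_i\Lambda_i(M)\le CN^\lambda/M .$$

Success implies $\mathcal G_{T_*}$ or $\mathcal B$. The upper bound of Lemma 7, applied in each window, gives

$$P\le C\exp\big(-\Lambda+C(\eta_0+1/M)N^\lambda\big)+C\,\mathbb P(\mathcal B).$$

For the lower bound, fix $\eta_*$ and $B$ as in Lemmas 5 and 6. Start from the second assertion of Lemma 4, and apply Lemmas 5 and 7 alternately. They fit together because $\sqrt{Nu_T/B}=O(N^{1/3})$ at the entrance of a window. Finish with Lemma 6. The result is

$$P\ge e^{-N^{o(1)}}\Big[\exp\big(-\Lambda-C(\eta_0+B/M)N^\lambda\big)-C\,\mathbb P(\mathcal B)\Big].$$

By Lemma 4, $\mathbb P(\mathcal B)$ is negligible in both bounds. Letting $\eta_0\to0$ and $M\to\infty$ proves (5).

It remains to treat the threshold. If $\rho_\alpha<1$ throughout, there are no windows, and Lemmas 4–6 apply with $k=2$ and $\lambda=1/6$. The sum in (13) is then bounded, so $P\ge\exp(-N^{o(1)})$. For large $\alpha$ this is impossible, because the expected number of solutions is exponentially small. So $\alpha_{\rm A}<\infty$. The decay estimates in the proof of Lemma 2 give $\alpha_{\rm A}>0$.

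Apply Lemma 2 at $\alpha_{\rm A}$. Continuity from below gives $\rho\le1$ on $[0,t_*]$, hence everywhere. If the inequality were strict everywhere, it would remain so for all nearby ratios, contradicting the definition of $\alpha_{\rm A}$. So $\alpha_{\rm A}$ is critical. ∎

***Universality.*** For 3-SAT, none of our rules can produce a contact of order other than 2.

**Theorem 2.** *Consider random 3-SAT.*

*(a) For every smooth myopic rule and for GUC, the threshold trajectory has a single contact $t_1$, of order 2. The law (1) holds, locally uniformly in $\epsilon$, with*

$$r^\Phi_{\rm A}=(2n_1)^{1/6},\qquad r_{\rm A}^\epsilon=(2n_1)^{1/3}\,\alpha_{\rm A}\,\partial_\alpha\rho_\alpha(t_1)\big|_{\alpha=\alpha_{\rm A}}>0 .$$

*(b) For HL, every contact of the threshold trajectory has order 2. With $m,m_1,m_2$ evaluated at $t_i$,*

$$\sigma_i^2=m-1\in(0,1),\qquad b_i=\frac{(m-1)(5m_1-m_2)}{4n_i^2\,m}>0 .$$

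*Hence, for $\alpha=\alpha_{\rm HL}+O(N^{-1/3})$,*

$$-\ln P(\alpha,N)=(1+o(1))\,N^{1/6}\sum_i\frac{2\sigma_i^{4/3}\kappa_i^{5/6}}{\sqrt{b_i}}\,\Phi(\omega_i\xi_i)=\Theta(N^{1/6}).$$

*Proof.* (a) By (10), a contact has $\gamma_2=1$ and $\gamma_3=2/3$. Its order is therefore 2, with $b=n^{-2}$. By (7), $\gamma_3$ decreases strictly while it is positive, so the contact is unique. Formula (5) becomes

$$-\ln P=(1+o(1))\,N^{1/6}(2n_1)^{1/6}\,\Phi\big((2n_1)^{1/3}\xi_1\big).$$

We must show that $\partial_\alpha\rho_\alpha(t_1)$ exists and is positive at $\alpha_{\rm A}$.

For a myopic rule, replace $f$ in (2) by $(1-\rho)/(1+\beta-\rho)$. By (9), this changes nearby trajectories by $O(|\alpha-\alpha_{\rm A}|^{3/2})$. In the time $\tau=-\ln n$, we obtain an autonomous planar $C^1$ system $d\gamma/d\tau=V(\gamma)$, with $\gamma(0)=(0,\alpha)$.

By Liouville's formula, $\det(V,\partial_\alpha\gamma)$ keeps its sign. At $\tau=0$ it equals the rate at which 2-clauses are created. This rate is positive, since a variable may occur in 3-clauses with both signs. At the contact $V=(0,-4/3)$, so the determinant equals $\frac43\partial_\alpha\rho$. Hence $\partial_\alpha\rho>0$.

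For GUC, (3) gives $\rho=\frac34\alpha(1-n^2)+\ln n$ until $\rho$ returns to zero. Let $y_0>1$ solve $y_0-\ln y_0=3$. Then

$$\alpha_{\rm GUC}=\tfrac23y_0\approx3.003,\qquad n_1=y_0^{-1/2},\qquad\alpha\,\partial_\alpha\rho=\tfrac12(y_0-1)>0 .$$

This gives $r^\Phi\approx0.990$ and $r^\epsilon\approx1.718$, in agreement with [1].

(b) By the proof of Lemma 3, we may compute with the flow of (4) for $f=0$. Along this flow,

$$n\dot\rho=U_+-U_-,\qquad U_+=\frac{3c_3}{2n}>0,\qquad U_-=\frac{2c_2m_1}{s}.$$

At a contact, $c_2=n$, $s=2c_2+3c_3$ and $\dot\rho=0$. Thus $m-1=U_+=U_-=m_1/m=\sigma_i^2$. This number is positive, and it is below 1 by Lemma 2.

From (8), with $Q=sm_1$,

$$\frac{\dot Q}{Q}=-\frac{m_2+2+m}{s}-2m_1\zeta,\qquad\frac{\dot s}{s}=-\frac{m_1+1+m}{s}-m_1\zeta .$$

At the contact, $\dot c_2/c_2=-1/n=-2m/s$ and $\dot c_3/c_3=-3(m_1+m)/s$. Since $U_-=2c_2Q/s^2$,

$$\frac{\dot U_+}{U_+}=-\frac{3m_1+m}{s},\qquad\frac{\dot U_-}{U_-}=\frac{2m_1-m_2-m}{s}.$$

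Therefore $n\ddot\rho=-(m-1)(5m_1-m_2)/s$. This is negative, because $m_2\le m_1$ by Lemma 2. So the order is 2, and $b_i=-\ddot\rho/2$ is as stated. The last formula is (5). ∎

Higher orders do occur for mixtures of clause lengths. Take the rule R and the input $\alpha_j=2^{j-1}/(j(j-1))$, $2\le j\le K$, proposed in [1]. Here $F^0=F$, and (10) gives $\rho=1-t^{K-1}$. Theorem 1 yields

$$-\ln P=(1+o(1))\;2^{-\frac23-\frac1{3(K-1)}}\;\Phi_{K-1}(0)\;N^{\frac{K-2}{3(K-1)}},$$

which proves the exponent predicted there and gives its amplitude.

Several questions remain. To put Theorem 2(b) exactly in the form (1), one would have to show that the threshold solution of (4) has a single contact, with $\partial_\alpha\rho>0$ there. We have not treated rules that use the degrees of both a literal and its complement [7,8], or general discontinuous myopic rules. Lemmas 5 and 7 use only one-step estimates of the type (11), the expansion (9) and the bound on exits from the tube, so these are the properties to establish for such rules.

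**References**

[1] C. Deroulers and R. Monasson, *Critical behaviour of combinatorial search algorithms, and the unitary-propagation universality class*, arXiv:cond-mat/0405319 (2004).

[2] C. Deroulers and R. Monasson, *Criticality and universality in the unit-propagation search rule*, Eur. Phys. J. B 49 (2006) 339; arXiv:cond-mat/0508125.

[3] M.-T. Chao and J. Franco, SIAM J. Comput. 15 (1986) 1106; Inform. Sci. 51 (1990) 289.

[4] A. Frieze and S. Suen, *Analysis of two simple heuristics on a random instance of k-SAT*, J. Algorithms 20 (1996) 312.

[5] D. Achlioptas, *Lower bounds for random 3-SAT via differential equations*, Theoret. Comput. Sci. 265 (2001) 159.

[6] D. Achlioptas and G. B. Sorkin, *Optimal myopic algorithms for random 3-SAT*, Proc. 41st FOCS (2000).

[7] A. C. Kaporis, L. M. Kirousis and E. G. Lalas, *The probabilistic analysis of a greedy satisfiability algorithm*, Random Struct. Algorithms 28 (2006) 444.

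[8] M. Hajiaghayi and G. B. Sorkin, *The satisfiability threshold of random 3-SAT is at least 3.52*, arXiv:math/0310193.

[9] A. Chatterjee, A. Coja-Oghlan, M. Kang, L. Krieg, M. Rolvien and G. B. Sorkin, *Belief propagation guided decimation on random k-XORSAT*, arXiv:2501.17657.

[10] B. Bollobás, C. Borgs, J. T. Chayes, J. H. Kim and D. B. Wilson, *The scaling window of the 2-SAT transition*, Random Struct. Algorithms 18 (2001) 201; see also *Inside the critical window of random 2-SAT*, arXiv:2612.39208.

[11] N. C. Wormald, *Differential equations for random processes and random graphs*, Ann. Appl. Probab. 5 (1995) 1217.

[12] B. Mallein, *Maximal displacement of a branching random walk in time-inhomogeneous environment*, arXiv:1307.4496.

[13] O. Johnson, *Log-concavity and the maximum entropy property of the Poisson distribution*, arXiv:math/0603647.
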